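# An Additive Existence Criterion for Systems of Nonconvex Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** To every nonempty closed subset $C$ of a Hilbert space we attach a number $\theta(C)\in[0,1]$, which vanishes for bounded convex sets. We prove that a system of variational inequalities over uniformly prox-regular sets $C_1,\dots,C_k$ is solvable for every continuous monotone mapping whenever $\theta(C_1)+\dots+\theta(C_k)<1$. The criterion is sharp. Every compact connected smooth manifold without boundary and with zero Euler characteristic has, for each $m\ge1$, an embedding with $\theta=1/m$, and for these embeddings the condition is also necessary. In particular, for each $k$ there is a smooth closed curve in $\mathbb R^4$ on which Stampacchia's theorem holds for systems of $k$ inequalities and fails for $k+1$. In infinite dimensions we construct two bounded connected uniformly prox-regular sets. The first is a hypersurface on which all finite continuous monotone systems are solvable. On the second, the two-step system of Moudafi and Petrot is solvable for every bounded mapping.

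## 1. Introduction

Stampacchia's theorem [1], as extended by Browder [2] and by Hartman and Stampacchia [3], says that a variational inequality with a continuous monotone mapping is solvable on every nonempty bounded closed convex set. The mapping may be arbitrarily large. The theorem also covers finite systems, since a system is one inequality on a product of sets.

On nonconvex sets, and for mappings that are not gradients, two methods have been used. The first is a contraction argument on the uniformly prox-regular sets of [4, 5]. Moudafi [6] and Petrot [7] applied it to a two-step system. It requires the iterates to stay where the metric projection is Lipschitz, so the mapping must be small compared with the prox-regularity radius. The second method is topological and gives solutions on compact sets with nonzero Euler characteristic $\chi$; see Ben-El-Mechaiekh and Kryszewski [8].

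Neither method yields Stampacchia's theorem on a closed curve or on a hypersurface of an infinite-dimensional space. The theorem can indeed fail there. If $J$ is a skew-adjoint linear isometry, the strongly monotone mapping $I+J$ is nowhere normal to the unit sphere.

In this paper we develop a third method, which is to replace each constraint by a randomly chosen convex set. Monotonicity bounds the probability that the convex solution violates the $i$th original inequality, and the best such bound supplied by our argument is a geometric quantity $\theta(C_i)$. This gives the criterion $\sum_i\theta(C_i)<1$ for uniformly prox-regular sets (Theorem 3.3). It involves no bound on the mapping, no compactness and no topology. Every compact submanifold can be deformed inside a small ball so that $\theta$ is as small as we wish (Theorem 3.6), and in infinite dimensions a deformed sphere can have $\theta=0$ (Theorem 3.7).

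The criterion is necessary and sufficient for suitable embeddings of every compact connected manifold with $\chi=0$ (Theorem 3.8). Thus, in contrast to the convex and topological theories, solvability can depend on the number of inequalities, and it can first fail at any prescribed number. Section 4 treats nonmonotone coupling, the subject of [7].

The combinatorics we use comes from hat guessing games. The counting bound and the modular-sum strategy are classical [9], and the threshold $\sum 1/m_i=1$ for unequal numbers of colors appears in Kokhas and Latyshev [10]. Comparing subproblems that differ in one coordinate is familiar from linear complementarity [11]. To our knowledge these ideas have not been applied to nonconvex variational inequalities.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Constraint sets are nonempty and closed, and $d_C$ is the distance to $C$. Manifolds have positive dimension and no boundary, and they are $C^\infty$ unless stated otherwise.

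**Definition 2.1.** A vector $u$ is a *proximal normal* to $C$ at $x\in C$, written $u\in N^P_C(x)$, if $x$ is a nearest point of $C$ to $x+tu$ for some $t>0$. We then call $(x,u)$ a *normal pair* of $C$.

Equivalently, $\langle u,y-x\rangle\le\sigma\|y-x\|^2$ for some $\sigma$ and all $y\in C$. The cone $N_C^P(x)$ depends only on the part of $C$ near $x$. For a $C^2$ submanifold it is the orthogonal complement of the tangent space. For a convex set it is the usual normal cone, and any two normal pairs of a convex set satisfy

$$\langle u-u',x-x'\rangle\ge0. \tag{2.1}$$

**Definition 2.2** (see [4, 5]). The set $C$ is *uniformly prox-regular* if there is $r>0$ such that every normal pair $(x,u)$ satisfies

$$\langle u,y-x\rangle\le\frac{\|u\|}{2r}\|y-x\|^2,\qquad\forall y\in C. \tag{2.2}$$

For a unit vector $u$, (2.2) says that $d_C(x+ru)=r$. It follows from (2.2) that norm limits of normal pairs are normal pairs. Compact $C^2$ submanifolds of $\mathbb R^n$ are uniformly prox-regular.

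**Definition 2.3.** A mapping $T$ is *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ on its domain. It is *$\gamma$-strongly monotone*, with $\gamma>0$, if $T-\gamma I$ is monotone.

The next lemma is classical; see [2, 3] for (1) and [12, Chapter 23] for (2).

**Lemma 2.4.** *Let $K\subset H$ be nonempty, bounded, closed and convex, and let $T:H\to H$ be continuous and monotone.*

1. *There is $x\in K$ with $-Tx\in N^P_K(x)$. It is unique if $T$ is strongly monotone.*
2. *The solution corresponding to $T+\varepsilon I$ converges in norm as $\varepsilon\downarrow0$.*

**Lemma 2.5.** *A strongly monotone Lipschitz mapping from a subset of $H$ into $H$ extends to a strongly monotone Lipschitz mapping on $H$.*

*Proof.* Let $\gamma$ and $\mu$ be the two constants, and put $\lambda=\gamma/\mu^2$. Then $I-\lambda T$ has Lipschitz constant at most $\sqrt{1-\gamma^2/\mu^2}<1$. By the Kirszbraun–Valentine theorem [13] it has an extension $G$ with the same constant. Take $(I-G)/\lambda$. □

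**Lemma 2.6** (Poincaré–Hopf and Hopf; see [14]). *A compact connected manifold has a continuous tangent field without zeros if and only if $\chi=0$. In that case the field can be chosen smooth.*

Our infinite-dimensional examples come from revolving a plane figure about infinitely many axes. Let $(e_j)_{j\ge1}$ be orthonormal in $H$, and let $A\subset(0,\infty)$ be a compact interval or a point. Let $\Gamma\subset\mathbb R^2\setminus\{0\}$ be compact and symmetric about the first axis. Suppose that $\Gamma$ coincides with $\{z:\|z\|\in A\}$ outside the sector $|\arg z|<\pi/8$. Put

$$R_j=\bigl\{x\in H:\bigl(\langle x,e_j\rangle,\ \|x-\langle x,e_j\rangle e_j\|\bigr)\in\Gamma\bigr\},$$

and let $V_j$ be the cone of nonzero vectors making an angle less than $\pi/8$ with $e_j$. Define $\Gamma^\sharp$ to equal $R_j$ in $V_j$, and to equal $\{x:\|x\|\in A\}$ outside all the $V_j$.

**Lemma 2.7.** *If $\Gamma$ is uniformly prox-regular, so is $\Gamma^\sharp$.*

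*Proof.* Let $r$ be a radius for $\Gamma$. Every plane $\Pi$ containing the axis $\mathbb Re_j$ meets $R_j$ in a copy of $\Gamma$. Rotating a point of $R_j$ about the axis into a half-plane containing $y$ does not increase its distance to $y$. The distance strictly decreases unless the two points already lie in a common half-plane bounded by the axis. Hence $d_{R_j}=d_{R_j\cap\Pi}$ on $\Pi$, and every normal pair $(x,u)$ of $R_j$ lies in some such $\Pi$. If $\|u\|=1$, then

$$d_{R_j}(x+ru)=d_{R_j\cap\Pi}(x+ru)=r.$$

So $R_j$ satisfies (2.2).

The cones $V_j$ are separated by angles of at least $\pi/4$, and $\Gamma^\sharp$ stays away from the origin. There is therefore $\delta>0$ such that, in each ball of radius $\delta$ centered on $\Gamma^\sharp$, this set coincides with some $R_j$. Thus $\Gamma^\sharp$ is closed and satisfies (2.2) with radius $\min\{r,\delta/2\}$. □

## 3. Systems of Nonconvex Variational Inequalities Involving Monotone Mappings

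Let $C_i$ be a closed subset of a Hilbert space $H_i$ for $i=1,\dots,k$. Put $\mathcal H=H_1\oplus\dots\oplus H_k$, and let $T=(T_1,\dots,T_k):\mathcal H\to\mathcal H$. We study the problem of finding $x\in C_1\times\dots\times C_k$ such that

$$-T_i(x)\in N^P_{C_i}(x_i),\qquad i=1,\dots,k. \tag{3.1}$$

By Lemma 2.5, a strongly monotone Lipschitz mapping need only be given on the product of the sets.

The system of [6, 7] asks for $x,y\in C$ with

$$y-x-\rho Sy\in N^P_C(x),\qquad x-y-\eta Sx\in N^P_C(y), \tag{3.2}$$

where $S:C\to H$ and $\rho,\eta>0$. This is a case of (3.1) with $k=2$. Its mapping is strongly monotone and Lipschitz when $I-\rho S$ and $I-\eta S$ are contractions.

**Definition 3.1.** Let $C\subset H$ be closed. A normal pair of a convex set $K$ is *spurious* if it is not a normal pair of $C$. Two pairs $(x,u)$ and $(x',u')$ are *compatible* if they are equal or if $\langle u-u',x-x'\rangle<0$.

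Let $\mathcal K=(K_1,\dots,K_m)$ be a finite list of nonempty bounded closed convex sets. Let $p(\mathcal K)$ be the largest size of a set of indices for which one can choose a spurious pair of each corresponding $K_j$, with all the chosen pairs mutually compatible. The *defect* of $C$ is

$$\theta(C)=\inf_{\mathcal K}\frac{p(\mathcal K)}{m}\in[0,1].$$

If $C$ is bounded and convex, the list $(C)$ shows that $\theta(C)=0$.

**Algorithm 3.2.** Let $T$ be $\gamma$-strongly monotone and $\mu$-Lipschitz, and let $0<\lambda<2\gamma/\mu^2$. For each $C_i$ fix a list $\mathcal K_i$ of length $m_i$. Choose one member of each list, uniformly and independently, and let $K$ be their product. Starting at any $x^0\in K$, iterate

$$x^{n+1}=\operatorname{proj}_K(x^n-\lambda Tx^n).$$

**Theorem 3.3.** *Let $C_1,\dots,C_k$ be uniformly prox-regular, and suppose that*

$$\theta(C_1)+\dots+\theta(C_k)<1. \tag{3.3}$$

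*Then (3.1) has a solution for every continuous monotone $T:\mathcal H\to\mathcal H$.*

*If $T$ is strongly monotone and Lipschitz, Algorithm 3.2 converges linearly, and its limit solves (3.1) with probability at least $1-\sum_ip(\mathcal K_i)/m_i$.*

*Proof.* First let $T$ be continuous and strongly monotone. For a choice of indices $j=(j_1,\dots,j_k)$, let $x(j)$ be the solution on the corresponding product of convex sets. Put $u(j)=-Tx(j)$. Then $(x_i(j),u_i(j))$ is a normal pair of the set chosen from $\mathcal K_i$. Say that $i$ *fails at* $j$ if this pair is spurious for $C_i$.

Suppose that $j$ and $j'$ differ only in position $i$. We claim that their $i$th pairs are compatible. If $x(j)=x(j')$, the pairs are equal. Otherwise strong monotonicity gives

$$\sum_{l=1}^k\langle u_l(j)-u_l(j'),\,x_l(j)-x_l(j')\rangle<0.$$

For $l\ne i$ both pairs belong to the same convex set, so the $l$th term is nonnegative by (2.1). The $i$th term is therefore negative, which proves the claim.

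Hence, when the other indices are fixed, $i$ fails for at most $p(\mathcal K_i)$ values of $j_i$. The probability that some $i$ fails is at most $\sum_ip(\mathcal K_i)/m_i$. If none fails, $x(j)$ solves (3.1). Algorithm 3.2 iterates a contraction with fixed point $x(j)$, so the second assertion follows.

Now let $T$ be continuous and monotone. By (3.3) we can fix lists with $\sum_ip(\mathcal K_i)/m_i<1$. For each $\varepsilon>0$, some choice $j$ gives a solution of (3.1) for $T+\varepsilon I$. There are finitely many choices, so one of them works along a sequence $\varepsilon\downarrow0$. The corresponding solutions converge in norm by Lemma 2.4. Since $T$ is continuous and limits of normal pairs are normal pairs, the limit solves (3.1). □

We next give a geometric way to bound the defect.

**Definition 3.4.** Let $K_1,\dots,K_m$ be pairwise disjoint nonempty bounded closed convex sets, and let $Q$ be the closed convex hull of their union. They are *cells* for $C$ if every spurious pair of every $K_j$ is a normal pair of $Q$.

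**Lemma 3.5.**

1. *If $C$ has $m$ cells, then $\theta(C)\le1/m$.*
2. *Let $K_1,\dots,K_m$ be disjoint closed balls of a common radius $b>0$ in a closed affine subspace $E$, with centers $a_j$. Suppose that, for every $j$ and every unit vector $v$ parallel to $E$, one of the following holds:*
   - *$\langle v,a_j-a_l\rangle\ge0$ for all $l$;*
   - *near $a_j+bv$, the set $C$ coincides with the sphere bounding $K_j$ in $E$.*

   *Then the $K_j$ are cells for $C$.*

*Proof.* Spurious pairs of two different cells are distinct, and they satisfy (2.1) because both are normal pairs of $Q$. They are therefore incompatible, which proves (1).

For (2), let $(x,u)$ be a normal pair of $K_j$, and let $u'$ be the component of $u$ parallel to $E$. If $u'=0$, then $(x,u)$ is a normal pair of $Q\subset E$. Otherwise $x=a_j+bv$ with $v=u'/\|u'\|$. In the first alternative, $x$ maximizes $\langle u,\cdot\rangle$ on $Q$. In the second, $x\in C$ and $C\subset K_j$ near $x$, so the pair is not spurious. □

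For example, consider the outline of an open chain link in the plane, with two equal semicircular ends directly facing each other. It has two cells. Hence every single inequality with a continuous monotone mapping is solvable on this closed curve. More generally, every compact submanifold can be given any number of cells.

**Theorem 3.6.** *Let $M\subset\mathbb R^n$ be a compact submanifold of dimension $d<n$, let $U$ be an open set meeting $M$, and let $m\ge1$. An ambient isotopy supported in $U$ carries $M$ to a submanifold $X$ with $\theta(X)\le1/m$. Hence all continuous monotone systems of fewer than $m$ inequalities on $X$ are solvable.*

*If $d=n-1$, the same conclusions hold for every $C^2$ hypersurface sufficiently $C^2$-close to $X$.*

*Proof.* In $\mathbb R^{d+1}$ take disjoint closed balls $K_j$ of a common radius $b$, centered at

$$a_j=\bigl(\cos(2\pi j/m),\ \sin(2\pi j/m),\ 0,\dots,0\bigr),\qquad j=1,\dots,m. \tag{3.4}$$

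For $l\ne j$ we have $\langle a_j,a_j-a_l\rangle>0$. So there is a small open cap $D_j\subset\partial K_j$ about the pole $(1+b)a_j$ such that

$$\langle v,a_j-a_l\rangle>0\quad\text{whenever }a_j+bv\in\overline{D_j}\text{ and }l\ne j. \tag{3.5}$$

Put $S_j=\partial K_j\setminus D_j$.

After an isotopy in $U$, the manifold $M$ meets some small ball $B\subset U$ in a flat disc through its center. Let $E$ be a $(d+1)$-plane containing this disc. Place a small similar copy of the balls $K_j$ in one of the two halves of $(B\cap E)\setminus M$. Join their poles to $M$ by disjoint arcs in that half, running outside the balls.

Form the connected sum of $M$ and the spheres $\partial K_j$ along thin tubes about these arcs, changing each sphere only in a compact part of $D_j$. Call the result $X$. Each solid tube together with its ball is a disc attached to $M$, and pushing $M$ across these discs gives the isotopy. Near every point of $S_j$, the manifold $X$ coincides with $\partial K_j$. Lemma 3.5 and (3.5) give $\theta(X)\le1/m$, and Theorem 3.3 applies.

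Now let $d=n-1$, and let $X'$ be $C^2$-close to $X$. Near $S_j$, it is a radial graph over $\partial K_j$ of a function that is small in $C^2$. Cut this function off inside $D_j$. The resulting graph over the whole sphere bounds a convex body $K'_j$ with $C^2$ boundary, and these bodies are disjoint.

A spurious pair $(x,u)$ of $K'_j$ with $u\ne0$ lies over $D_j$. The strict inequalities (3.5) then give $\langle u,y-x\rangle<0$ for all $y\in K'_l$ with $l\ne j$, provided the perturbation is small. So the $K'_j$ are cells for $X'$. □

In infinite dimensions a bounded set has room for infinitely many cells of the same size.

**Theorem 3.7.** *Every infinite-dimensional Hilbert space contains a bounded, uniformly prox-regular smooth hypersurface $C$, diffeomorphic to the unit sphere, with $\theta(C)=0$. On $C$, every finite system with a continuous monotone mapping is solvable.*

*Proof.* In the plane, join the unit circle to the circle of radius $1/10$ about $(1/2,0)$ by a thin channel along $[3/5,1]\times\{0\}$. Do this symmetrically, within the sector $|\arg z|<\pi/8$, so as to obtain a smooth Jordan curve $\Gamma$. Make the channel so thin that $\Gamma$ coincides with the small circle near each point $(1/2,0)+v/10$ with $\|v\|=1$ and $v_1\le3/4$.

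Let $C=\Gamma^\sharp$, with $A=\{1\}$. It is uniformly prox-regular by Lemma 2.7. It is smooth because $\Gamma$ is circular where it crosses the axis. Choose a symmetric parametrization of $\Gamma$ by the unit circle that is the identity outside the sector and is linear in the angle near the axis. Revolving it about each axis gives a diffeomorphism from the sphere onto $C$.

Consider the balls of radius $1/10$ about $e_1/2,\dots,e_m/2$, and let $v$ be a unit vector. If $\langle v,e_j\rangle\le3/4$, the second alternative of Lemma 3.5(2) holds. Otherwise $\langle v,e_l\rangle\le\sqrt7/4<3/4$ for $l\ne j$, and the first alternative holds. Hence $\theta(C)\le1/m$ for every $m$, and Theorem 3.3 applies for every $k$. □

We now show that both the additive form of (3.3) and its constant are exact.

**Theorem 3.8.** *Let $M$ be a compact connected manifold of dimension $d$ with $\chi(M)=0$. There are submanifolds $M_1,M_2,\dots$ of $\mathbb R^{6d+2}$, or of $\mathbb R^4$ if $d=1$, that are diffeomorphic to $M$ and satisfy $\theta(M_m)=1/m$. For any $m_1,\dots,m_k$ and $C_i=M_{m_i}$, the following are equivalent:*

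- (a) *$1/m_1+\dots+1/m_k<1$;*
- (b) *(3.1) is solvable for every continuous monotone $T$;*
- (c) *(3.1) is solvable for every strongly monotone Lipschitz $T$.*

*Proof.* **Step 1: the manifolds.** Put $c_1=1$, and $c_m=1-\cos(2\pi/m)$ for $m\ge2$. The centers (3.4) are at least $\sqrt{2c_m}$ apart, so the balls of radius $b=c_m/10$ are disjoint.

By Whitney's theorem, embed $M$ in $\mathbb R^n$ with $n=2d$, and apply the construction of Theorem 3.6 with these balls. After a similarity, we obtain a manifold $X_m$ whose balls have exactly the centers (3.4) and the radius $c_m/10$. Let $Z_m\subset X_m$ be the union of the corresponding sets $S_j$.

By Lemma 2.6, $X_m$ has a smooth unit tangent field $\xi$. Choose a smooth function $\beta\ge0$ on $X_m$ whose zero set is exactly $Z_m$. Define $f,g:X_m\to\mathbb R^{n+1}$ by

$$f(x)=\beta(x)\bigl(\xi(x),1\bigr),\qquad g(x)=\beta(x)\bigl(x,\langle\xi(x),x\rangle\bigr).$$

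The terms containing $d\beta$ cancel in the following expression, and we get

$$\langle f,dg\rangle-\langle g,df\rangle=\beta^2\bigl(\langle\xi,dx\rangle+d\langle\xi,x\rangle-\langle x,d\xi\rangle\bigr)=2\beta^2\langle\xi,dx\rangle.$$

If $d=1$, use instead $f=\beta\cos t$ and $g=\beta\sin t$, where $t\in\mathbb R/2\pi\mathbb Z$ is a regular parameter of $X_m$ increasing along $\xi$. Then $f\,dg-g\,df=\beta^2dt$. In both cases the function

$$\omega=\langle f,Dg\,\xi\rangle-\langle g,Df\,\xi\rangle \tag{3.6}$$

is continuous, vanishes on $Z_m$, and is positive elsewhere. Set

$$M_m=\{(x,f(x),g(x)):x\in X_m\}.$$

If the first alternative of Lemma 3.5(2) fails at a point of $\partial K_j$, then by (3.5) that point is interior to $S_j$. So $f$ and $g$ vanish near it. The sets $K_j\times\{0\}\times\{0\}$ are therefore cells for $M_m$, and $\theta(M_m)\le1/m$. Thus (a) implies (b) by Theorem 3.3, and clearly (b) implies (c).

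For the rest of the proof assume $\sum_i1/m_i\ge1$. We construct a mapping that violates (c). We use the same letters $\xi,f,g,\omega$ in each factor.

**Step 2: selecting one inequality.** Partition $\mathbb R/\mathbb Z$ into half-open arcs $I_1,\dots,I_k$, possibly empty, with $I_i$ of length at most $1/m_i$. For $j\in\prod_i\{1,\dots,m_i\}$, let $\iota(j)$ be the index $i$ such that

$$j_1/m_1+\dots+j_k/m_k\in I_i\pmod 1.$$

Changing only $j_i$ moves this sum by a circular distance of at least $1/m_i$. Hence

$$\text{if }j\ne j'\text{ differ only in position }i,\text{ then }\iota(j)\text{ and }\iota(j')\text{ are not both }i. \tag{3.7}$$

Put $w_i(j)=0$ if $i=\iota(j)$, and $w_i(j)=1$ otherwise.

**Step 3: a monotone mapping on the spherical parts.** The set $Z=\prod_iZ_{m_i}$ is a disjoint union of compact pieces $Z(j)$, one for each choice of spheres. Let $a_i(j)$ be the center of the sphere chosen in the $i$th factor. Define $W$ on $Z$ by

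$$W_i(x)=\frac{w_i(j)}{c_{m_i}}\,a_i(j),\qquad x\in Z(j).$$

Let $x\in Z(j)$ and $x'\in Z(j')$ with $j\ne j'$, and put $t_i=\langle W_i(x)-W_i(x'),x_i-x_i'\rangle$.

If $j_i\ne j_i'$, then

$$\langle a_i(j),x_i-x_i'\rangle\ge1-\langle a_i(j),a_i(j')\rangle-\tfrac15c_{m_i}\ge\tfrac45c_{m_i}.$$

The same bound holds with the two points exchanged, so $t_i\ge\frac45\bigl(w_i(j)+w_i(j')\bigr)$. By (3.7), at least one such $i$ has $w_i(j)+w_i(j')\ge1$.

If $j_i=j_i'$, then $\|x_i-x_i'\|\le c_{m_i}/5$, so $t_i\ge-\frac15|w_i(j)-w_i(j')|$. The weights differ for at most two indices. Therefore

$$\langle W(x)-W(x'),x-x'\rangle\ge\tfrac45-\tfrac25=\tfrac25. \tag{3.8}$$

Let $\ell$ be a common Lipschitz constant of the fields $\xi$, and put

$$Y_i(x)=\xi(x_i)+\ell\,\bigl(x_i-a_i(j)\bigr),\qquad x\in Z(j).$$

The mapping $Y$ is bounded and is monotone on each piece, while $W$ is constant on each piece. By (3.8), $W+\varepsilon Y$ is monotone on all of $Z$ for some $\varepsilon>0$. Hence $F=W+\varepsilon Y+\delta I$ is strongly monotone for every $\delta>0$. It is Lipschitz because it is Lipschitz on each of finitely many disjoint compact pieces.

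For $x\in Z(j)$ and $i=\iota(j)$ we have $W_i(x)=0$. Also $x_i-a_i(j)$ is orthogonal to $\xi(x_i)$. For small $\delta$, it follows that

$$\langle F_i(x),\xi(x_i)\rangle=\varepsilon+\delta\langle x_i,\xi(x_i)\rangle>0. \tag{3.9}$$

Fix such a $\delta$, and extend $F$ to $(\mathbb R^n)^k$ by Lemma 2.5.

**Step 4: excluding all solutions.** For $\Lambda>0$ let $O_\Lambda$ be the set of $x\in\prod_iX_{m_i}$ such that

$$\max_i\bigl[\langle F_i(x),\xi(x_i)\rangle+\Lambda\,\omega(x_i)\bigr]>0. \tag{3.10}$$

These sets are open and increase with $\Lambda$. They contain $Z$ by (3.9). Every point outside $Z$ has $\omega(x_i)>0$ for some $i$, so it belongs to $O_\Lambda$ for large $\Lambda$. By compactness, there is one $\Lambda$ for which (3.10) holds everywhere, with a positive lower bound.

Write the $i$th ambient variable as $(x_i,y_i,z_i)$, and define

$$T_i=\bigl(F_i(x),\ \tau y_i-\Lambda z_i,\ \tau z_i+\Lambda y_i\bigr).$$

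For each $\tau>0$ this mapping is strongly monotone and Lipschitz. The vector $(\xi,Df\,\xi,Dg\,\xi)$ is tangent to $M_{m_i}$. By (3.6), its inner product with $T_i$ equals the bracket in (3.10) plus a term that is uniformly $O(\tau)$. For small $\tau$, then, at every point of $\prod_iM_{m_i}$ some $T_i$ has a nonzero tangential component. So (3.1) has no solution.

Finally, we have shown that a system of $m$ inequalities on $M_m$ can fail. Theorem 3.3 therefore forces $m\,\theta(M_m)\ge1$, and so $\theta(M_m)=1/m$. □

Taking $M$ to be a circle and $m=k+1$ gives the following result.

**Corollary 3.9.** *For every $k\ge1$ there is a smooth closed curve in $\mathbb R^4$ on which every continuous monotone system of at most $k$ inequalities is solvable, while some strongly monotone Lipschitz system of $k+1$ inequalities has no solution.*

**Remark 3.10.** We prove necessity of (3.3) only for the sets of Theorem 3.8. The compact manifolds of Theorem 3.6 depend on $m$. We do not know whether a single compact connected submanifold with $\chi=0$ can make monotone systems of every size solvable, as the noncompact hypersurface of Theorem 3.7 does.

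## 4. Further Results

We now drop monotonicity of the coupling. Consider the problem of finding $x\in C^k$ such that

$$G_i(x)-x_i\in N^P_C(x_i),\qquad i=1,\dots,k, \tag{4.1}$$

where $G_i:H^k\to H$ does not depend on $x_i$. The system (3.2) is the case $G_1(x,y)=y-\rho Sy$, $G_2(x,y)=x-\eta Sx$.

If each inequality involves only a few of the others, a fixed number of small cells is enough for systems of every size.

**Theorem 4.1.** *Let $L>0$ and let $\Delta\ge1$ be an integer. Suppose that $C$ has $m\ge e(\Delta^2+\Delta+1)$ compact cells, of diameter at most $D$, whose mutual distances exceed $LD$. Then (4.1) is solvable, for any $k$, under the following conditions:*

- (a) *$\|G_i(x)-G_i(y)\|\le L\max_l\|x_l-y_l\|$ for all $i$, $x$, $y$;*
- (b) *each $G_i$ depends on at most $\Delta$ variables, and each variable occurs in at most $\Delta$ of the $G_i$.*

*Proof.* Choose cells $K_{j_1},\dots,K_{j_k}$ uniformly and independently, and let $K$ be their product. Let $Q$ be as in Definition 3.4, and let $B_i$ be the event that $\operatorname{proj}_QG_i(K)$ meets $K_{j_i}$.

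The set $\operatorname{proj}_QG_i(K)$ does not depend on $j_i$. Its diameter is at most $LD$, so it meets at most one cell. Hence $B_i$ has probability at most $1/m$. By (b), it shares random indices with at most $\Delta(\Delta+1)$ other events.

The Lovász local lemma [15] states that finitely many events of probability at most $p$, each mutually independent of all but at most $q$ others, can be avoided simultaneously if $ep(q+1)\le1$. (This use of the lemma is standard in hat guessing.) So we may fix a choice of cells for which no $B_i$ occurs.

By Schauder's theorem there is $x\in K$ with $x_i=\operatorname{proj}_{K_{j_i}}G_i(x)$ for all $i$. If the normal pair $(x_i,G_i(x)-x_i)$ were spurious, it would be a normal pair of $Q$. Then $x_i=\operatorname{proj}_QG_i(x)$, and $B_i$ would occur. So $x$ solves (4.1). □

The radius $b$ in the proof of Theorem 3.6 can be arbitrarily small. Thus, for given $L$ and $\Delta$, every compact submanifold can be deformed to satisfy the hypothesis of Theorem 4.1. For (3.2) we have $\Delta=1$, and nine sufficiently small cells are enough.

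Without bounds on $L$ and $\Delta$, topology is the only source of existence on a compact manifold.

**Theorem 4.2.** *Let $C\subset\mathbb R^n$ be a compact connected submanifold. Then (4.1) is solvable for every $k$ and all Lipschitz $G_i$ if and only if $\chi(C)\ne0$.*

*Proof.* If $\chi(C)\ne0$, then $\chi(C^k)\ne0$. By Lemma 2.6, the tangential part of $G(x)-x$ vanishes somewhere on $C^k$.

Let $\chi(C)=0$. Take a smooth unit tangent field $\xi$, extend it to a Lipschitz mapping on $\mathbb R^n$, and put $h(x)=x+\xi(x)$. Choose $R$ with $h(C)\subset[-R,R]^n$. Let $\psi:\mathbb R^n\to\mathbb R^n$ be the coordinatewise triangle wave of period $4R$ that equals the identity on this cube. It is $1$-Lipschitz.

Let $b_1,\dots,b_k$ be a $1/2$-net of the torus $\mathbb R^n/4R\mathbb Z^n$, and set

$$G_i(x)=\psi\Bigl(b_i-\sum_{l\ne i}h(x_l)\Bigr).$$

For each $x\in C^k$, some $b_i$ is within $1/2$ of $\sum_lh(x_l)$ on the torus. For that $i$ we have $\|G_i(x)-h(x_i)\|\le1/2$, so $\langle G_i(x)-x_i,\xi(x_i)\rangle\ge1/2$. Hence $x$ is not a solution. □

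On a noncompact closed convex set, (4.1) also fails for some Lipschitz mappings. Take $G_1(x,y)=\phi(y)$ and $G_2(x,y)=x$, where $\phi$ is a Lipschitz self-map without fixed points, which exists by the theorem of Lin and Sternfeld [16]. In contrast, a noncompact nonconvex set can make every bounded system (4.1) solvable, even without continuity.

**Theorem 4.3.** *Every infinite-dimensional Hilbert space contains a bounded, connected, uniformly prox-regular set $C$ with the following property. Let $k\ge1$ and $\gamma>0$. Let each $T_i:C^k\to H$ be bounded, and $\gamma$-strongly monotone in $x_i$ when the other variables are fixed. Then (3.1), with all $C_i=C$, has a solution.*

*In particular, (4.1) is solvable whenever the $G_i$ are bounded on $C^k$, and (3.2) is solvable for every bounded $S:C\to H$ and all $\rho,\eta>0$.*

*Proof.* Start with the union of the annulus $2\le\|z\|\le3$ and the segment $[1,2]\times\{0\}$. Fill each of the two corners at $(2,0)$ up to a small circular arc tangent to both sides. Call the result $\Gamma$.

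Near each of its points, $\Gamma$ is a $C^{1,1}$ domain, a segment, or a set $\{|z_2|\le\varphi(z_1)\}$ with $\varphi\ge0$ of class $C^{1,1}$. In each case Taylor's formula gives (2.2) locally. (Where $\varphi=0$, also $\varphi'=0$, and the normals are vertical.) By compactness, $\Gamma$ is uniformly prox-regular.

Put $C=\Gamma^\sharp$, with $A=[2,3]$. This set is bounded and connected, and it is uniformly prox-regular by Lemma 2.7. Near $e_j$ it coincides with the ray $\{te_j:t\ge1\}$, so

$$N^P_C(e_j)=\{u:\langle u,e_j\rangle\le0\}. \tag{4.2}$$

Let $B$ bound all the $\|T_i\|$. Fix $i$ and all variables other than $x_i$, and let $v_j$ be the value of $T_i$ at $x_i=e_j$. Suppose that $\langle v_j,e_j\rangle<0$ for $q$ indices $j$. Summing over these indices gives

$$\gamma q(q-1)\le\sum_{j<l}\langle v_j-v_l,e_j-e_l\rangle=q\sum_j\langle v_j,e_j\rangle-\Bigl\langle\sum_jv_j,\sum_je_j\Bigr\rangle\le Bq^{3/2}.$$

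Thus $q\le q_0:=(1+B/\gamma)^2$.

Choose $m>kq_0$. By (4.2), the $i$th inequality fails on at most a fraction $q_0/m$ of the points of $\{e_1,\dots,e_m\}^k$. Some point therefore satisfies all $k$ inequalities. For the last assertion, take $T_i(x)=x_i-G_i(x)$. □
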